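# A Short Proof of the Error Bounds for Weakly Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2023) bounded the linear probing error obtained by jointly training supervised and unsupervised contrastive losses with noisy or partial labels. Their proof diagonalizes a label graph, estimates a cut term by term, and then imports a downstream guarantee from earlier work. We give a proof of about one page, resting on the Eckart–Young theorem and the inequalities of Jensen and Weyl. It treats a weak label in the same way as the natural sample behind an augmentation, and rounds the least-squares probe by a random rescaling. For minimizers of the joint loss, it yields both of their population bounds with smaller constants and without class balance. The original paper represents this loss by a matrix that weights all views equally, which can differ from the loss when views have unequal probabilities. For that matrix we show that the stated bounds can fail, and the same proof supplies a correction term.

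## 1 Introduction

Contrastive learning builds representations from pairs of samples that are declared similar. In the unsupervised version, a pair consists of two augmented views of one natural sample. In the supervised version, it consists of two samples with one label. When labels are scarce or unreliable, it is natural to train on a convex combination of the two losses.

Cui et al. (2023) analyzed this scheme for the spectral contrastive loss. Their main result, Theorem 5.5, bounds the downstream error under label noise, and their Theorem 5.4 is its semi-supervised companion. The proof squares the noise transition matrix, diagonalizes the resulting label graph, and bounds the spectrum of the mixed graph in three regimes. It then makes a long cut estimate and applies Theorem B.3 of HaoChen et al. (2021). This leaves a question: *how much does one need to know about the label graph?*

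Very little is needed. The augmentation graph and the label graph both join samples that share a *tag*, namely a natural sample or an observed label. For any such graph, Jensen's inequality gives the required estimate. We then convert squared error to classification error with constant 1 in place of the usual 2. This saving lets a crude count replace the delicate part of the cut estimate. It also makes the one eigenvalue bound that depends on the noise rate unnecessary.

One point about the statement needs care. Cui et al. define joint training by a loss (their Equation (9)) and then identify it with the factorization of a matrix (their Equation (12)). The two agree when all views are equally likely, but not in general. We treat both.

Our contributions are the following.

- We give a short, self-contained proof of both population bounds for the joint loss, with arbitrary view probabilities. The additive term $8\delta_u$ improves to $\delta_u$ (Theorems 5.4 and 5.5, numbered to match the originals).
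- The same proof covers the matrix of their Equation (12) with an explicit correction term. No correction is needed in any case where their appeal to HaoChen et al. is valid.
- We show that, for this matrix, the uncorrected bounds are false in general. The noisy-label bound does hold if augmentation never changes a label (Section 6).

## 2 Related Works

**Theoretical Frameworks of Contrastive Learning.** Arora et al. (2019) model a positive pair as two independent draws given a latent variable. HaoChen et al. (2021) introduce the augmentation graph and the spectral loss, and bound the probing error by projecting label indicators onto the leading eigenvectors. Our projection step is theirs, written as one matrix inequality. Saunshi et al. (2022) adapt that analysis to linear representation classes.

**Contrastive Learning under Weak Supervision.** The closest work is Cui et al. (2023), to whom the model, the form of the bounds and the use of Weyl's inequality are due. Sun et al. (2023) study labels as a perturbation of the augmentation graph. Zhou et al. (2025) build label edges from the data distribution, correct them for imprecise supervision, and obtain error bounds in terms of graph conductance. We know of no earlier simplification of the proof of Cui et al.

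**Randomized Rounding.** Competing exponential clocks, also known as the Gumbel-max trick, were used for multiway cut by Buchbinder et al. (2013). Saving a factor of two with a random threshold appears in Kalai et al. (2008). We run the clocks on squared scores, so that every outcome is still a linear probe. Our use of Jensen's inequality is akin to the nearest-neighbor bound of Cover and Hart (1967).

## 3 Preliminaries

**Notations.** A natural sample $\bar x$ has class $y(\bar x)\in[r]$, where $r\ge2$. Its augmented view $x\sim\mathcal A(\cdot|\bar x)$ lies in a set $\mathcal X$ of size $n$ and has marginal distribution $w>0$. We assume $w_x/w_{x'}\le\rho$ for all $x,x'$, so that $\rho\ge1$ and $w_x\le\rho/n$. Eigenvalues are listed in decreasing order. We write $e_j$ for a standard basis vector and $J$ for an all-ones matrix.

For $f:\mathcal X\to\mathbb R^k$ with $k<n$, and $B\in\mathbb R^{k\times r}$, let $g_{f,B}(x)=\arg\max_j(B^\top f(x))_j$, with ties broken by a fixed order on $[r]$. The linear probing error is
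$$\mathcal E(f)=\min_B\ \mathrm P\big(g_{f,B}(x)\ne y(\bar x)\big).$$
Multiplying $B$ by a positive scalar changes no prediction. The upper bounds on $\|B\|_F$ in the original theorems can therefore always be met.

### 3.1 Spectral Contrastive Learning

Let $(x,x^+)$ be an exchangeable positive pair with marginals $w$, and let $x'\sim w$ be independent of $x$. Put $\bar A_{ab}=\mathrm P(x=a,x^+=b)/\sqrt{w_aw_b}$, and let $F$ have rows $\sqrt{w_x}f(x)^\top$. Expanding the square shows that the spectral contrastive loss satisfies
$$-2\,\mathbb E[f(x)^\top f(x^+)]+\mathbb E[(f(x)^\top f(x'))^2]=\|\bar A-FF^\top\|_F^2-\|\bar A\|_F^2. \tag{1}$$

We use two textbook facts (Horn and Johnson, 2013).

- *Eckart–Young.* If $M\succeq0$ and $F\in\mathbb R^{n\times k}$ minimizes $\|M-FF^\top\|_F$, then $FF^\top=\sum_{i\le k}\lambda_i(M)v_iv_i^\top$ for some ordered orthonormal eigenbasis $(v_i)$ of $M$.
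- *Weyl.* For symmetric $X,Y$ and $i+j-1\le n$, we have $\lambda_{i+j-1}(X+Y)\le\lambda_i(X)+\lambda_j(Y)$.

### 3.2 Noisy Label and Semi-Supervised Learning

A set $L\subseteq\mathcal X$ of $n_L$ views is labeled. As in the deterministic scenario of Cui et al., each $x\in L$ has a clean label $c(x)$. Its observed label equals $c(x)$ with probability $1-\gamma$, and equals each other class with probability $\gamma/(r-1)$, where $0\le\gamma<(r-1)/r$. Call this transition matrix $T$, and set
$$\alpha=\Big(1-\frac r{r-1}\gamma\Big)^2\le(1-\gamma)^2 .$$
The semi-supervised setting is $\gamma=0$, and the noisy-labeled setting is $L=\mathcal X$. We make their label recovery assumption throughout.

**Assumption 3.1.** Some $\hat y:\mathcal X\to[r]$ satisfies $\mathrm P(\hat y(x)\ne y(\bar x))\le\delta_u$ and differs from $c$ on at most $\delta_sn_L$ points of $L$.

Let $V\in\mathbb R^{n\times r}$ have rows $\sqrt{w_x}\,e_{\hat y(x)}^\top$, so that $\|V\|_F=1$.

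## 4 Mathematical Formulations

### 4.1 Similarity Graph Describing a Shared Tag

Let $x$ have a positive distribution $q$ on $\mathcal X$. A *tag* is any random variable $z$ jointly distributed with $x$. Drawing two views independently given $z$ defines a graph with normalized adjacency matrix
$$\bar A_{xx'}=\frac{\mathbb E_z[\mathrm P(x|z)\,\mathrm P(x'|z)]}{\sqrt{q_xq_{x'}}}. \tag{2}$$

**Lemma 4.1.** *We have $0\preceq\bar A\preceq I$, and the rank of $\bar A$ is at most the number of values of $z$. For every map $\psi$ from tags to classes,*
$$\operatorname{tr}(V^\top\bar AV)\ge\Big(\sum_x\sqrt{w_xq_x}\ \mathrm P\big(\psi(z)=\hat y(x)\,\big|\,x\big)\Big)^2 .$$

For $q=w$, the right side is simply $\mathrm P(\psi(z)=\hat y(x))^2$.

### 4.2 Similarity Graph Describing Joint Training

The tag $z=\bar x$, with $q=w$, gives the augmentation graph $\bar A_0$. Denote its eigenvalues by $\nu_i$.

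For the label graph, the tag of $x\in L$ is its observed label. Following Cui et al., each unlabeled view has a private label, which we take to be $z=x$. Write $S_q$ for the resulting matrix (2), and put
$$M_q=(1-\theta)\bar A_0+\theta S_q,\qquad\theta\in[0,1].$$
Let $F$ be any minimizer of $\|M_q-FF^\top\|_F$, and define $f_q$ by writing the rows of $F$ as $\sqrt{w_x}f_q(x)^\top$. Two choices of $q$ concern us.

- **The joint loss, $q=w$.** Let $\mathcal L_{\rm unsup}$ and $\mathcal L_{\rm sup}$ be the loss (1) for pairs sharing a natural sample and an observed label, respectively. Applying (1) to the mixture of the two pair distributions shows that the functions $f_w$ are exactly the minimizers of $(1-\theta)\mathcal L_{\rm unsup}+\theta\mathcal L_{\rm sup}$.
- **The uniformly weighted graph, $q=u\equiv1/n$.** Suppose each class has $n_L/r$ labeled views, and let $Y$ be the one-hot matrix of $c$. Then (2) reads $S_u=\frac r{n_L}YT^2Y^\top\oplus I$, so $M_u$ is the matrix in Equation (12) of Cui et al.

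The difference between them enters only through
$$\Delta_q=1-\Big(\sum_x\sqrt{w_xq_x}\Big)^2\in[0,1],\qquad\text{for which }\Delta_w=0 .$$

## 5 Theoretical Results

We first relate the probing error to one eigenvalue, and then state the bounds for the two settings. Throughout, $q\in\{w,u\}$ and $\lambda_i=\lambda_i(M_q)$. A bound with zero denominator is read as $+\infty$. The numerator of the original bounds is $2\Phi$, where
$$\Phi=2\delta_u+\big[\alpha(1+\rho)\delta_s-2\delta_u+(1-\alpha)\big]\theta .$$
The proofs are in Appendix A.

### 5.1 Eigenvalues and Linear Probes

**Lemma 5.1.** *We have $\lambda_{k+1}\le\theta+(1-\theta)\nu_{k+1}$. If $L=\mathcal X$ and $k\ge r$, then also $\lambda_{k+1}\le(1-\theta)\nu_{k+1-r}$.*

**Lemma 5.2.** *For every $f$ and $B_0$, there is a probe $B$ such that*
$$\mathrm P\big(g_{f,B}(x)\ne\hat y(x)\big)\le\mathbb E\,\|B_0^\top f(x)-e_{\hat y(x)}\|^2 .$$

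**Proposition 5.3.** *There is a probe $B$ for which $\varepsilon=\mathrm P_{x\sim w}(g_{f_q,B}(x)\ne\hat y(x))$ satisfies*
$$(1-\lambda_{k+1})\,\varepsilon\le N:=2(1-\theta)\delta_u+\theta\big[1-\alpha+\alpha(2\rho\delta_s+\Delta_q)\big].$$

### 5.2 Error Bound under the Semi-Supervised Setting

**Theorem 5.4.** *If $\gamma=0$, then*
$$\mathcal E(f_q)\le\frac{2\Phi+\theta\Delta_q}{1-\theta-(1-\theta)\nu_{k+1}}+\delta_u .$$

For the joint loss the correction vanishes. This gives Theorem 5.4 of Cui et al. with $\delta_u$ in place of $8\delta_u$.

### 5.3 Error Bound under the Noisy-Labeled Setting

**Theorem 5.5.** *Let $L=\mathcal X$ and $k\ge r$, and put*
$$\Lambda=\min\{\theta+(1-\theta)\nu_{k+1},\ \ \theta\alpha+(1-\theta)\nu_k,\ \ (1-\theta)\nu_{k+1-r}\}.$$
*Then*
$$\mathcal E(f_q)\le\frac{2\Phi}{1-\Lambda}+\delta_u+\alpha\Delta_q .$$

In particular, every minimizer of the joint loss satisfies the bound in Theorem 5.5 of Cui et al., namely
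$$\mathcal E\le\frac{2\Phi}{1-\Lambda}+8\delta_u. \tag{3}$$
So does $f_u$ whenever $\alpha\Delta_u\le7\delta_u$.

### 5.4 Discussions

The proof never computes $T^2$, the degrees of the label graph or its spectrum. Lemma 4.1 replaces those computations together with both cut estimates. Lemma 5.2 and one matrix inequality replace the theorem imported from HaoChen et al.

Class balance is not used. The only property of the noise that we need is that each label is kept with probability at least $1-\gamma$. The theorems therefore also hold for asymmetric and instance-dependent noise with this property. We do not revisit the finite-sample extension of Cui et al.

## 6 The Uniformly Weighted Label Graph

This section explains why a correction appears for $M_u$. Nothing in Section 5 depends on it, and its proofs are in Appendix B.

The theorem of HaoChen et al. concerns a graph whose degrees are the test distribution $w$. Applying it to $M_u$, as the original proof does, requires $M_u\sqrt w=\sqrt w$. For $\theta>0$ this means $S_u\sqrt w=\sqrt w$. Since $S_u$ is symmetric and stochastic, $w$ must then be constant on each connected component of the label graph. Rescaling $q$ on a component leaves (2) unchanged, so $M_u=M_w$. Thus, whenever that step of the original proof is valid, our theorems apply to $M_u$ without correction.

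The deterministic scenario could also be read more strictly, as saying that augmentation never changes a label. In that case (3) holds for $M_u$ with any weights, because the error is zero.

**Proposition 6.1.** *Let $L=\mathcal X$ be class-balanced, $k\ge r$ and $\theta>0$. If $c(x)=y(\bar x)$ almost surely, then $\mathcal E(f_u)=0$.*

Under Assumption 3.1 alone, some correction is necessary.

**Proposition 6.2.** *There are instances with $r=2$, $k=3$, class-balanced $L$ and $0<\delta_s\le\delta_u$ such that:*

*(a) in the noisy-labeled setting, $\mathcal E(f_u)=1/2$, while the right side of (3) is below $0.44$;*

*(b) in the semi-supervised setting, $\mathcal E(f_u)\ge2/7$, while $2\Phi/(1-\theta-(1-\theta)\nu_{k+1})+8\delta_u$ is arbitrarily small.*

## 7 Conclusion

The population error bounds for joint contrastive training follow from one estimate for graphs of shared tags, one projection and one rounding step. The spectrum of the label graph enters only through its norm and rank. The bounds hold for the joint loss with arbitrary view probabilities, and they can need a correction when the label graph ignores those probabilities.

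# Appendix

Appendix A is the complete proof of the error bounds. Appendix B proves the supplementary results of Section 6.

## A Proofs

### A.1 Proof of Lemma 4.1

Here $x\sim q$. By (2), for $v\in\mathbb R^n$,
$$v^\top\bar Av=\mathbb E_z\Big[\mathbb E\big[v_x/\sqrt{q_x}\,\big|\,z\big]^2\Big].$$
This is nonnegative, and by Jensen's inequality it is at most $\mathbb E[v_x^2/q_x]=\|v\|^2$. It contains one squared linear form for each value of $z$, which bounds the rank.

Now sum over the columns of $V$. For each $z$ keep only column $\psi(z)$, and apply Jensen's inequality again:
$$\operatorname{tr}(V^\top\bar AV)\ge\mathbb E_z\Big[\mathbb E\big[V_{x,\psi(z)}/\sqrt{q_x}\,\big|\,z\big]^2\Big]\ge\mathbb E\big[V_{x,\psi(z)}/\sqrt{q_x}\big]^2 .$$
The last expectation is the sum in the statement. ∎

### A.2 Proof of Lemma 5.1

By Lemma 4.1, $\lambda_1(S_q)\le1$, and $\lambda_{r+1}(S_q)=0$ when $L=\mathcal X$. Apply Weyl's inequality with $j=1$ and with $j=r+1$. ∎

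### A.3 Proof of Lemma 5.2

Let $\xi_1,\dots,\xi_r$ be independent exponential variables of rate 1, and set $B=B_0\operatorname{diag}(\xi_j^{-1/2})$. Fix $x$, and write $h=B_0^\top f(x)$ and $\ell=\hat y(x)$.

If $h_\ell>0$, the probe predicts $\ell$ when $\xi_\ell/h_\ell^2$ is the smallest of the variables $\xi_j/h_j^2$ with $h_j>0$. These are independent exponentials of rates $h_j^2$, so this event has probability
$$\frac{h_\ell^2}{\sum_{j:h_j>0}h_j^2}\ \ge\ \frac{h_\ell^2}{\|h\|^2}\ \ge\ 2h_\ell-\|h\|^2\ =\ 1-\|h-e_\ell\|^2 .$$
If $h_\ell\le0$, then $\|h-e_\ell\|^2\ge1$. In both cases the probe misses $\ell$ with probability at most $\|h-e_\ell\|^2$. Average over $x$, and fix a value of $\xi$ that does at least as well as the mean. ∎

### A.4 Proof of Proposition 5.3

Let $\Pi$ be the orthogonal projection onto the column space of $F$, and write $\Pi V=FB_0$. By Eckart–Young, the kernel of $\Pi$ is spanned by eigenvectors of $M_q$ with eigenvalues at most $\lambda_{k+1}$. Since $M_q\preceq I$, it follows that $(1-\lambda_{k+1})(I-\Pi)\preceq I-M_q$. Lemma 5.2 gives a probe with $\varepsilon\le\|FB_0-V\|_F^2=\operatorname{tr}(V^\top(I-\Pi)V)$. Hence
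$$(1-\lambda_{k+1})\,\varepsilon\le1-(1-\theta)\operatorname{tr}(V^\top\bar A_0V)-\theta\operatorname{tr}(V^\top S_qV). \tag{4}$$

We bound both traces by Lemma 4.1. For $\bar A_0$, the choice $\psi=y$ gives
$$\operatorname{tr}(V^\top\bar A_0V)\ge\mathrm P\big(\hat y(x)=y(\bar x)\big)^2\ge1-2\delta_u .$$

For $S_q$, let $\psi$ send an observed label to itself and a private tag $x$ to $\hat y(x)$. Then $\mathrm P(\psi(z)=\hat y(x)\mid x)\ge1-\gamma$ for all but at most $\delta_sn$ views. Put $H=\sum_x\sqrt{w_xq_x}\le1$. Each term is at most $\rho/n$, so the exceptional views contribute some $b\le\rho\delta_s$ to $H$. Therefore
$$\operatorname{tr}(V^\top S_qV)\ge(1-\gamma)^2(H-b)^2\ge\alpha(H^2-2b)\ge\alpha(1-\Delta_q-2\rho\delta_s).$$
Substituting both bounds into (4) gives the claim. ∎

### A.5 Proof of Theorems 5.4 and 5.5

Take the probe of Proposition 5.3. A union bound gives $\mathcal E(f_q)\le\varepsilon+\delta_u$, and comparing coefficients gives
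$$N+\theta(1-\alpha)\le2\Phi+\theta\alpha\Delta_q .$$
With $\alpha=1$, Theorem 5.4 follows from the first bound of Lemma 5.1.

For Theorem 5.5, the first and third terms in $\Lambda$ are at least $\lambda_{k+1}$ by Lemma 5.1. The second term plus $\theta(1-\alpha)$ is at least the first. So $\lambda_{k+1}\le\Lambda+\theta(1-\alpha)$, and since $\varepsilon\le1$,
$$(1-\Lambda)\,\varepsilon\le(1-\lambda_{k+1})\,\varepsilon+\theta(1-\alpha)\le2\Phi+\theta\alpha\Delta_q .$$
Divide by $1-\Lambda$, which is at least $\theta$ because $\nu_{k+1-r}\le1$. ∎

## B Proofs for the Uniformly Weighted Graph

### B.1 Proof of Proposition 6.1

The hypothesis makes $\bar A_0$ block diagonal along the classes. Call an eigenvector $v$ of $M_u$ *leading* if its eigenvalue $\mu$ exceeds $1-\theta$. By Lemma 5.1 and Eckart–Young, such a vector lies in the column space of $F$. It also satisfies
$$v=\theta\big(\mu I-(1-\theta)\bar A_0\big)^{-1}S_uv .$$
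The vector $S_uv$ is constant on each class. By its Neumann series, the inverse is block diagonal and entrywise nonnegative, with positive diagonal. Hence $v$ has a constant sign $\sigma_\ell(v)\in\{-1,0,1\}$ on each class $\ell$.

Since $T^2=\alpha I+(1-\alpha)J/r$, we can write $M_u=K+\tau\mathbf 1\mathbf 1^\top$, where
$$K=(1-\theta)\bar A_0+\theta\alpha\tfrac rnYY^\top,\qquad\tau=\theta(1-\alpha)/n .$$
Block $\ell$ of $K$ is entrywise positive. By Perron's theorem, its largest eigenvalue $\mu_\ell$ has a positive eigenvector $p_\ell$, which we extend by zero and scale to have sum 1. Testing the block on $\sqrt w$ gives $\mu_\ell>1-\theta$. Its other eigenvalues are at most $1-\theta$ by Weyl's inequality.

If $\tau=0$, the vectors $p_\ell$ are leading. Used as class scores, they predict $c$ without error.

Suppose $\tau>0$. For any two classes $\ell\neq\ell'$ with $\mu_\ell\le\mu_{\ell'}$, we find a leading vector that is positive on $\ell$ and negative on $\ell'$.

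- If $\mu_\ell=\mu_{\ell'}$, take $p_\ell-p_{\ell'}$, which is orthogonal to $\mathbf 1$.
- Otherwise, $\tau\mathbf 1^\top(\mu I-K)^{-1}\mathbf 1$ runs continuously from $+\infty$ to $-\infty$ as $\mu$ goes from $\mu_\ell$ to the next larger Perron eigenvalue. Choose $\mu$ where it equals 1. Then $v=(\mu I-K)^{-1}\mathbf 1$ satisfies $M_uv=\mu v$, and $p_j^\top v=1/(\mu-\mu_j)$ gives the required signs.

Choose one such vector for each pair of classes, and give class $\ell$ the score $\sum_v\sigma_\ell(v)v_x$, summed over all chosen vectors. Class $c(x)$ scores $\sum_v|v_x|$, and every other class scores strictly less.

In both cases, dividing the scores by $\sqrt{w_x}$ makes them linear in $f_u(x)$ and changes no prediction. ∎

### B.2 Proof of Proposition 6.2

**(a)** Take $\theta=1/3$, $\gamma=0.01$ and $m=400$. Let $v,o\in\mathbb R^m$ be the positive unit vectors proportional to $(m,1,\dots,1)$ and $(1,\dots,1)$. Then $v^\top o\le2/\sqrt m=0.1$. Let $Q$ be the $2\times2$ matrix with diagonal entries $0.98$ and off-diagonal entries $0.02$.

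Natural samples $(a,s)\in[3]\times[2]$ are uniform and have class $s$. The sample $(a,s)$ produces the view $(a,t,i)\in[3]\times[2]\times[m]$ with probability $Q_{st}v_i^2$. Set $c=\hat y=t$. The assumptions hold with $\delta_u=0.02$, $\delta_s=10^{-7}$ and $\rho=m^2+1$. Since $1-\Lambda\ge1/3$ and $\alpha=0.9604$, the right side of (3) is at most
$$16\delta_u+2(1+\rho)\delta_s+2(1-\alpha)<0.44 .$$

Here
$$M_u=\tfrac23\,I_3\otimes Q^2\otimes vv^\top+\tfrac13\,(J_3/3)\otimes T^2\otimes oo^\top ,$$
and the first summand shows that $\lambda_3\ge2/3$. The matrix $M_u$ commutes with the swap of the two values of $t$. On vectors that are odd under this swap, it is dominated by
$$I_3\otimes\big(0.6144\,vv^\top+\tfrac13\,oo^\top\big).$$
The nonzero eigenvalues of the bracket are those of a $2\times2$ Gram matrix with diagonal entries $0.6144$ and $1/3$ and off-diagonal entries in $[0,0.05]$. They are therefore at most $0.6644<2/3$.

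So every column of $F$ is even, and $f_u(a,t,i)$ does not depend on $t$. Since $(a,i)$ is independent of $s$, every probe has error $1/2$.

**(b)** Take $\theta=1/2$ and $\gamma=0$. Two natural samples, one from each class, have probability $2/7$ each. Each has two private, correctly labeled views, with conditional probabilities $1/3$ and $2/3$. Three further natural samples belong to class 1 and have probability $1/7$ each. They share three unlabeled views, with augmentation matrix $(1-s)I+sJ/3$, where $0<s<1$.

The matrix $M_u$ has three blocks. Each labeled block is the average of two distinct rank-one projections, so its norm is below 1 and independent of $s$. The three eigenvalues of the unlabeled block tend to 1 as $s\to0$. Fix $s$ small enough that they are strictly the largest. Then $f_u=0$ on all labeled views, so $\mathcal E(f_u)\ge2/7$.

On the other hand, $\nu_4=(1-s)^2<1$, and every view determines its class. We may therefore let $\delta_u=\delta_s\to0$, which sends the uncorrected bound to zero. ∎
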